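# Heavier Tails Overfit More: The Test-to-Train Ratio of Heavy-Tailed Stochastic Gradient Descent on Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for the α-stable model of stochastic gradient descent (SGD) suggest that heavier tails improve generalization up to a threshold. These bounds use a surrogate loss, because the squared loss has infinite mean, and they compare runs with different training losses. We ask what heavy tails do to the squared test loss when the training loss is held fixed. The answer is governed by the ratio of the two losses, which is bounded and does not depend on the noise scale. (i) For isotropic features, the expected log-ratio increases strictly as the tails become heavier, for every non-degenerate dataset. Large step-sizes can reverse this. (ii) For general covariances in high dimension, the ratio has an explicit limit law, which is random when α < 2. Every α < 2 is worse than Gaussian noise in expected log-ratio. Monotonicity holds on α ∈ [1,2] for every covariance, and the endpoint 1 is sharp. (iii) Near the interpolation threshold there is a transition at α = 4/3. Below it, the algorithm overfits as much, up to a constant factor, as the worst parameter vector.

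## 1 Introduction

A learning algorithm minimizes an empirical risk but is judged by a population risk. For least squares with zero labels, these are

$$\hat F(\theta)=\frac1n\sum_{i=1}^n(\theta^\top x_i)^2=\theta^\top A\theta,\qquad F(\theta)=\mathbb E_{x\sim P_X}(\theta^\top x)^2=\theta^\top C\theta,$$

where $X\in\mathbb R^{n\times d}$ has rows $x_i$, $A=X^\top X/n$ and $C=\mathbb E[xx^\top]$. Labels are discussed in Section 3.1.

Heavy tails can arise in SGD [7] and have been linked to generalization [8]. To examine this link in a solvable setting, Raj, Barsbey, Gürbüzbalaban, Zhu and Şimşekli [1] modeled SGD by the stochastic differential equation (SDE)

$$\mathrm d\theta_t=-A\theta_t\,\mathrm dt+\Sigma\,\mathrm dL^\alpha_t. \tag{1}$$

Here $L^\alpha$ is a rotationally symmetric α-stable Lévy process, and a smaller α means heavier tails. Since the squared loss has infinite mean for α < 2, they bounded the uniform stability of the surrogate $|\theta^\top x|^p$ with $p<\alpha$. If the data variance is large, their bound decreases as α falls from 2 to a threshold $\alpha_0$.

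Later work treated general losses [2], high-probability bounds [3], momentum [4] and nonconvex optimization [5]. The bounds in [2,3] also have regimes in which heavier tails appear beneficial. These comparisons concern bounds, and they are made at a fixed noise multiplier. Exact descriptions are known for the tail of the objective in fixed dimension [6], and for test and training curves under finite-variance noise [9]. Neither compares overfitting across tail-indices.

Changing α at a fixed Σ also changes the training loss, and a smaller training loss can be had simply by shrinking Σ. This leads to our question:

> At equal training loss, do heavier tails give a smaller or a larger squared test loss? Is there still a threshold?

We answer it through the *test-to-train ratio* and its expected logarithm,

$$R(\theta)=\frac{F(\theta)}{\hat F(\theta)},\qquad G_X(\alpha)=\mathbb E[\log R(\theta)\mid X].$$

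To our knowledge, neither the law of $R$ nor its dependence on α has been determined before. Our contributions are the following.

- For $C=I$, we show that $G_X$ is strictly decreasing on $(0,2]$ at every sample size and time horizon. As α → 0, the stationary ratio tends to its largest possible value. For the Euler scheme, both conclusions can be reversed by large step-sizes (Theorem 1).
- For general $C$ and $d/n\to\gamma<1$, we find the limit law of $R$ (Theorem 2). Its expected logarithm is at least $4/(2+\alpha)$ times the Gaussian value. It is strictly decreasing on $[1,2]$, and monotonicity can fail between any two indices below 1 (Theorem 3).
- We find the exact order of the ratio as γ → 1, which changes form at α = 4/3 (Theorem 4).
- For arbitrary finite datasets, we prove the same monotonicity and the same sharp threshold for leave-one-out losses (Theorem 5).

The proofs are in the Appendix.

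## 2 Notation and Background

**Notation.** We write $q=\alpha/2$ throughout. The matrices $A$, $C$ and Σ are symmetric positive definite, and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues of $A$. Convolution is $f*h(t)=\int_0^tf(s)h(t-s)\,\mathrm ds$. For a measure $m$ on time and a function $w>0$, put

$$\|w\|_q=\Big(\int w^q\,\mathrm dm\Big)^{1/q},\qquad \langle\phi\rangle_{w,q}=\frac{\int\phi\,w^q\,\mathrm dm}{\int w^q\,\mathrm dm}.$$

Unless stated otherwise, $m$ is Lebesgue measure on $[0,\infty)$.

**Stable laws and Lévy processes.** We normalize by $\mathbb Ee^{\mathsf iz^\top L_t^\alpha}=e^{-t\|z\|^\alpha}$, and $Z_\alpha$ denotes one coordinate of $L^\alpha_1$. The $q$-stable subordinator $S$ satisfies $\mathbb Ee^{-yS_t}=e^{-ty^q}$, so that $S_t=t$ when $q=1$. For $w\ge0$,

$$\int_0^\infty w\,\mathrm dS\overset{d}{=}\|w\|_q\,S_1. \tag{2}$$

We also use Zolotarev's positivity formula [14]; see also Lamperti [15]. If $q<1$, $S_1'$ is an independent copy of $S_1$, and $a,b\ge0$ are not both zero, then

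$$\mathbb P\big(a^{1/q}S_1\ge b^{1/q}S_1'\big)=\frac12+\frac1{\pi q}\arctan\Big(\frac{a-b}{a+b}\tan\frac{\pi q}2\Big). \tag{3}$$

**Ornstein–Uhlenbeck processes.** We start (1) at zero and stop it at a horizon $T\in(0,\infty]$. We also consider the Euler scheme

$$\theta_{j+1}=(I-\eta A)\theta_j+\eta^{1/\alpha}\Sigma\,\xi_{j+1},\qquad\theta_0=0,$$

with $0<\eta<2/\lambda_{\max}$ and independent copies $\xi_j$ of $L_1^\alpha$, stopped after $N\in\{2,3,\dots,\infty\}$ steps. An infinite horizon means the stationary law. In all cases the output θ satisfies [1, Appendices A–C]

$$z^\top\theta\overset d=\sigma_\alpha(z)Z_\alpha,\qquad \sigma_\alpha(z)^\alpha=\int\|\Sigma P_sz\|^\alpha\,m(\mathrm ds). \tag{4}$$

For the SDE, $P_s=e^{-sA}$ and $m$ is Lebesgue measure on $[0,T)$. For the Euler scheme, $P_s=(I-\eta A)^s$ and $m$ gives mass η to each integer $0\le s<N$.

**High-dimensional designs.** By the *proportional regime* we mean the following.

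- We have $x_i=C^{1/2}z_i$, where the entries of the $z_i$ come from a fixed i.i.d. array with mean zero, unit variance and finite fourth moment.
- The spectrum of $C$ lies in a fixed interval $[c_-,c_+]\subset(0,\infty)$, and its empirical distribution converges to $H$.
- We have $n,d\to\infty$ with $d/n\to\gamma\in(0,1)$.

The spectral distribution of $A$ then converges almost surely to a law μ determined by $(H,\gamma)$ [12]. For $B=\frac1n\sum z_iz_i^\top$, the limit is the Marchenko–Pastur law, with density

$$\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\gamma\lambda}\quad\text{on }[\lambda_-,\lambda_+],\qquad\lambda_\pm=(1\pm\sqrt\gamma)^2. \tag{5}$$

The extreme eigenvalues of $B$ converge almost surely to $\lambda_\pm$ [13]. Since $A=C^{1/2}BC^{1/2}$, we have $\max_\theta R(\theta)\to1/\lambda_-$. The min-max principle gives, for the ordered eigenvalues,

$$c_-\le\frac{\lambda_j(A)}{\lambda_j(B)}\le c_+,\qquad \lambda_{\min}(B)\le\frac{\lambda_j(A)}{\lambda_j(C)}\le\lambda_{\max}(B). \tag{6}$$

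Hence μ is supported in $[c_-\lambda_-,c_+\lambda_+]$, and $\mu\to H$ weakly as γ → 0.

## 3 The Test-to-Train Ratio of Heavy-Tailed SGD on Least Squares Regression

### 3.1 Warm-up: the need for a scale-free measure

Multiply all features by $c>0$. By (4), the stationary predictions of (1) are multiplied in law by $c^{1-2/\alpha}$. The surrogate losses and their stability are therefore multiplied by $c^{p(1-2/\alpha)}$. Given two tail-indices, a choice of units can make either one look more stable. This explains why the threshold in [1] depends on the data variance.

The stationary law of $R$ is unchanged by this rescaling, and by any rescaling of Σ. Moreover, $\log R$ is bounded for each dataset, and

$$\mathbb E[\log F(\theta)\mid X]=\mathbb E[\log\hat F(\theta)\mid X]+G_X(\alpha).$$

Suppose that two tail-indices have their noise scales tuned to the same geometric-mean training loss. Then the one with the larger $G_X$ has the larger geometric-mean test loss.

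With arbitrary square-integrable labels, the stationary output is $\hat\theta+\zeta$, where $\hat\theta$ is the least-squares solution and ζ has the law studied here. The noise adds $\zeta^\top A\zeta$ to the training loss. After averaging over the equally likely signs ±ζ, it adds $\zeta^\top C\zeta$ to the test loss. Thus $R(\zeta)$ is the ratio of these two contributions.

### 3.2 Analysis in the time domain

Formula (4) sums the effects of shocks of every age $s$. Old shocks survive only in directions where $A$ is small, and there the training loss tends to understate the test loss. Decreasing α gives old shocks more weight. The theorems below determine when this mechanism yields monotonicity.

**Isotropic case.** Here no assumption on the sample is needed. The noise may be isotropic, or aligned with the Hessian as in $\Sigma=A^{1/2}$.

**Theorem 1.** *Let $C=I$, let $A$ not be a multiple of $I$, and let Σ commute with $A$.*

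*(i) For the SDE, and for the Euler scheme with $\eta<1/\lambda_{\max}$, the map $G_X$ is strictly decreasing on $(0,2]$ at every horizon.*

*(ii) For the Euler scheme with $1/\lambda_{\min}<\eta<2/\lambda_{\max}$, it is strictly increasing on $(0,2]$ at every horizon.*

*(iii) At stationarity, $\lim_{\alpha\to0}G_X(\alpha)=\log\max R$ for the SDE and for $\eta<2/(\lambda_{\min}+\lambda_{\max})$. For $\eta>2/(\lambda_{\min}+\lambda_{\max})$, the limit is $\log\min R$.*

So the SDE has no threshold: every increase in heaviness raises the expected log-ratio. Heavy tails can help when the step-size is so large that the sharpest direction is the slowest to contract.

**General covariance.** Theorem 1 cannot hold for every pair $(A,C)$. If $C=A^2$, applying it to $A^{1/2}\theta$ shows that $G_X$ is increasing for the SDE. We must use the fact that $A$ is sampled from $C$. In the proportional regime, this fact takes the form of a renewal equation. Define

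$$k(t)=\gamma\int\lambda e^{-t\lambda}\,\mu(\mathrm d\lambda),\qquad u=k+k*u. \tag{7}$$

Since $\int_0^\infty k=\gamma<1$, there is a unique bounded solution $u$.

**Theorem 2.** *In the proportional regime, let θ be the stationary output of (1) with Σ a multiple of $I$, and fix $\alpha\in(0,2]$.*

*(i) The law of $R(\theta)$ given $X$ converges weakly, in probability, to the law of*

$$R_\alpha=\frac{\int_0^\infty u\,\mathrm dS}{\int_0^\infty k\,\mathrm dS}.$$

*Moreover, $G_X(\alpha)\to G(\alpha):=\mathbb E\log R_\alpha=\log(\|u\|_q/\|k\|_q)$ in probability.*

*(ii) We have $R_2=1/(1-\gamma)$. For α < 2, the law of $R_\alpha$ has no atoms, and*

$$\mathbb P(R_\alpha\le r)=\frac12+\frac2{\pi\alpha}\arctan\left(\frac{\int_0^\infty|rk-u|^{\alpha/2}\operatorname{sgn}(rk-u)\,\mathrm dt}{\int_0^\infty|rk-u|^{\alpha/2}\,\mathrm dt}\,\tan\frac{\pi\alpha}4\right).$$

Under heavy tails, the amount of overfitting thus varies from run to run, even in infinite dimension. A single run can beat the Gaussian value, since $u(0)=k(0)$ gives $\mathbb P(R_\alpha\le r)>0$ for all $r>1$. The geometric mean cannot.

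**Theorem 3.** *The function $G$ has the following properties.*

*(i) For all $H$, γ and $\alpha\in(0,2]$,*

$$G(\alpha)\ge\frac4{2+\alpha}\,G(2),\qquad G(2)=\log\frac1{1-\gamma}.$$

*(ii) For all $H$ and γ, $G$ is strictly decreasing on $[1,2]$, and $G(1)\le2G(2)$.*

*(iii) The endpoint 1 is sharp. For any $0<\alpha_1<\alpha_2<1$, there are a two-point law $H$ and a $\gamma\in(0,1)$ with $G(\alpha_1)<G(\alpha_2)$.*

A threshold therefore survives, at the Cauchy case. Down to α = 1, heavier tails are strictly worse for every covariance. Below it they can help locally, but they never recover the Gaussian value.

The difficulty in (ii) is that we have no pointwise monotonicity of $u/k$ to rely on. We instead move from $k$ to $u$ along a path of rank-one perturbations. Along this path, a convolution inequality makes certain *running averages* monotone when α ≥ 1.

**Near the interpolation threshold.** Recall that the largest possible ratio is $1/\lambda_-\asymp(1-\gamma)^{-2}$.

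**Theorem 4.** *As γ ↑ 1, with constants depending only on α and $c_\pm$,*

$$e^{G(\alpha)}\asymp\begin{cases}(1-\gamma)^{1-4/\alpha},&4/3<\alpha\le2,\\[2pt](1-\gamma)^{-2}\big(\log\frac1{1-\gamma}\big)^{-3/2},&\alpha=4/3,\\[2pt](1-\gamma)^{-2},&0<\alpha<4/3.\end{cases}$$

For α < 4/3, the nonnegative variable $-\log(\lambda_-R_\alpha)$ thus has bounded mean. By Markov's inequality, a typical run is within a constant factor of the worst parameter vector. Gaussian noise gives only the square root of that ratio.

**Finite samples, finite time and the Euler discretization.** The threshold α = 1 also holds for individual datasets, if the test loss is measured by leaving out a point. Let $\theta^{(-i)}$ be the output when $x_i$ is replaced by zero, so that $A$ becomes $A_{-i}=A-x_ix_i^\top/n$. Assume that $x_i\ne0$ and $A_{-i}\succ0$. By (4), there is a number $\rho_i(\alpha)>0$ such that

$$x_i^\top\theta^{(-i)}\overset d=\rho_i(\alpha)\;x_i^\top\theta.$$

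**Theorem 5.** *Let Σ be a multiple of $I$.*

*(i) For the SDE, and for the Euler scheme with $\eta<1/\lambda_{\max}$, the map $\rho_i$ exceeds 1 and is strictly decreasing on $[1,2]$ at every horizon.*

*(ii) For any $0<\alpha_1<\alpha_2<1$, there is a dataset in $\mathbb R^2$ for which the stationary SDE has $\rho_i(\alpha_1)<\rho_i(\alpha_2)$.*

For the surrogate loss of [1], with $p<\alpha$, we get

$$\mathbb E|x_i^\top\theta^{(-i)}|^p-\mathbb E|x_i^\top\theta|^p=\big(\rho_i(\alpha)^p-1\big)\,\mathbb E|x_i^\top\theta|^p.$$

Whenever lowering α within $[1,2]$ reduces this gap, it reduces the training loss at $x_i$ by an even larger factor.

## 4 Examples

These examples follow from the theorems and involve no simulation.

**Ten samples per nine parameters.** At γ = 0.9, Gaussian noise gives a ratio of 10. Cauchy noise gives a geometric-mean ratio between $10^{4/3}\approx21.5$ and 100, for every $H$. The worst parameter vector has a ratio of about 380.

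**Many samples.** For $C=I$, Lemma 9(i) gives $G(\alpha)\sim2\gamma/\alpha$ as γ → 0. To first order, the noise acts as if there were $2d/\alpha$ parameters. Now add a small group of very flat directions. Once the tails are heavy enough for this group to dominate, the factor $2/\alpha$ is replaced by one that is asymptotically at most 2. The two values cross at α = 1, which is the idea behind Theorem 3(iii).

## 5 Conclusion

In the continuous-time α-stable model, the test-to-train ratio separates the effect of the tail-index from that of the noise scale, and it needs no surrogate loss. By this measure, heavy tails increase overfitting. The effect is monotone down to α = 1 for every covariance, and near interpolation it reaches the worst possible order below α = 4/3.

Our results concern the additive-noise model with $A\succ0$, and make no claim about minibatch noise or neural networks. For general covariances, the statements about $R$ are asymptotic, and we do not claim that the constant $4/(2+\alpha)$ is optimal. Theorem 1 suggests large step-sizes as a place to look for a benefit of heavy tails.

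# Appendix

- Section A proves Theorem 1.
- Section B studies rank-one perturbations and the renewal equation.
- Section C proves Theorems 2, 3 and 4.
- Section D proves Theorem 5.
- Section E contains an elementary lemma on running averages that is used throughout.

## A Proofs for the Isotropic Case

**Lemma 6.** *With $g\sim N(0,I_d)$,*

$$G_X(\alpha)=\mathbb E_g\log\frac{\sigma_\alpha(C^{1/2}g)^2}{\sigma_\alpha(A^{1/2}g)^2}.$$

*Proof.* Fix $M\succ0$ and put $Y=g^\top M^{1/2}\theta$, with $g$ independent of θ. By (4), and since $\sigma_\alpha(z)\asymp\|z\|$, the variable $\log Y^2$ is integrable. Conditioning first on θ and then on $g$ gives

$$\mathbb E\log\theta^\top M\theta+\mathbb E\log g_1^2=\mathbb E\log Y^2=\mathbb E\log\sigma_\alpha(M^{1/2}g)^2+\mathbb E\log Z_\alpha^2.$$

Subtract the identity for $M=A$ from the one for $M=C$. ∎

**Proof of Theorem 1.** Diagonalize $A$ and Σ together, with eigenvalues $\lambda_j$ and $\varsigma_j$. Let $r_j=e^{-2\lambda_j}$ for the SDE, and $r_j=(1-\eta\lambda_j)^2$ for the Euler scheme. Set

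$$f(s)=\sum_j\varsigma_j^2g_j^2r_j^s,\qquad h(s)=\sum_j\lambda_j\varsigma_j^2g_j^2r_j^s,\qquad \phi=\log\frac fh,\qquad w_\tau=f^\tau h^{1-\tau}.$$

Almost surely all $g_j\neq0$, and then $w_\tau$ is positive and strictly decreasing. Also $-\log\lambda_{\max}\le\phi\le-\log\lambda_{\min}$. With $m$ as in (4), we have $\partial_\tau\log\|w_\tau\|_q=\langle\phi\rangle_{w_\tau,q}$. Lemma 6 therefore gives

$$G_X(\alpha)=\mathbb E_g\log\frac{\|f\|_q}{\|h\|_q}=\mathbb E_g\int_0^1\langle\phi\rangle_{w_\tau,q}\,\mathrm d\tau. \tag{8}$$

The ratio $h(s)/f(s)$ is the mean of $\lambda_j$ under weights proportional to $\varsigma_j^2g_j^2r_j^s$. In cases (i) and (ii) all $r_j>0$, and the derivative of this mean in $s$ is the covariance of $\lambda_j$ and $\log r_j$ under those weights.

In case (i), $r_j$ is a strictly decreasing function of $\lambda_j$. The covariance is negative, so φ is strictly increasing. Lemma 11 shows that the integrand in (8) is strictly decreasing in $q$. In case (ii), $r_j$ is a strictly increasing function of $\lambda_j$, and we apply Lemma 11 to $-\phi$.

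For (iii), let $\lambda_*$ be the eigenvalue with the largest $r_j$. It is $\lambda_{\min}$ for the SDE and for $\eta<2/(\lambda_{\min}+\lambda_{\max})$, and it is $\lambda_{\max}$ for $\eta>2/(\lambda_{\min}+\lambda_{\max})$. Then $\phi(s)\to-\log\lambda_*$ as $s\to\infty$.

As $q\to0$, the total mass of $w_\tau^q\,\mathrm dm$ diverges, while its mass on each bounded interval stays bounded. Hence $\langle\phi\rangle_{w_\tau,q}\to-\log\lambda_*$. Bounded convergence in (8) finishes the proof, since $\max R=1/\lambda_{\min}$ and $\min R=1/\lambda_{\max}$. ∎

## B Rank-One Perturbations and the Renewal Equation

Part (i) of the next lemma is where the threshold α = 1 enters.

**Lemma 7.** *Let $w:[0,\infty)\to(0,\infty)$ be continuous, strictly decreasing, log-convex and exponentially decaying. Put $W(t)=\int_0^tw$ and $\phi_w=(w*w)/w$. Then $\phi_w(t)\le w(0)t$, and the following hold.*

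*(i) For $q\in[1/2,1]$ and $t>0$,*

$$\frac{\int_0^t\phi_w\,w^q}{\int_0^tw^q}\le2W(t/2)<\phi_w(t).$$

*(ii) For $q\in(0,1]$, we have $\langle\phi_w\rangle_{w,q}\ge\frac2{1+q}W(\infty)$.*

*Proof.* Log-convexity gives $w(s)w(t-s)\le w(0)w(t)$, which proves the first claim.

(i) By symmetry, $w*w(r)=2\int_0^{r/2}w(s)w(r-s)\,\mathrm ds$. The right inequality follows because $w(t-s)>w(t)$ for $s>0$.

For the left inequality, let $0\le s\le r/2$. Log-convexity, followed by $q\ge1/2$ and $w(r)\le w(r-2s)$, gives

$$w(r-s)\,w(r)^{q-1}\le w(r-2s)^{1/2}\,w(r)^{q-1/2}\le w(r-2s)^q. \tag{9}$$

Therefore

$$\int_0^t\phi_w\,w^q\le2\int_0^{t/2}w(s)\int_{2s}^tw(r-2s)^q\,\mathrm dr\,\mathrm ds\le2W(t/2)\int_0^tw^q.$$

(ii) Both sides scale linearly with $w$, so assume $W(\infty)=1$. Let $U,V$ be independent with density $w$. Their maximum has density $2Ww$, and $w^{q-1}$ is nondecreasing. Thus

$$\int_0^\infty\phi_w\,w^q=\mathbb E\,w(U+V)^{q-1}\ge\mathbb E\,w(\max(U,V))^{q-1}=2\int_0^\infty Ww^q.$$

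By log-convexity,

$$\ell(t):=\frac{1-W(t)}{w(t)}=\int_0^\infty \frac{w(t+s)}{w(t)}\,\mathrm ds$$

is nondecreasing. Under the substitution $y=1-W(t)$, the measure $w^q\,\mathrm dt$ becomes $\ell^{1-q}y^{q-1}\,\mathrm dy$ on $(0,1)$, and $\ell^{1-q}$ is nonincreasing in $y$. By Chebyshev's integral inequality, the normalized mean of $y$ is at most its mean under the density $qy^{q-1}$, which is $q/(1+q)$. Hence $\langle W\rangle_{w,q}\ge1/(1+q)$. ∎

It is classical that a completely monotone kernel has a completely monotone renewal density; compare [16]. We use an operator form of this fact.

**Lemma 8.** *Let $D$ be a bounded self-adjoint operator on a real Hilbert space, with $D\succeq aI$ for some $a>0$. Let $v\neq0$ satisfy $\gamma:=\langle v,D^{-1}v\rangle<1$, and put*

$$k(t)=\langle v,e^{-tD}v\rangle,\qquad u(t)=\langle v,e^{-t(D-v\otimes v)}v\rangle,\qquad J(q)=\log\frac{\|u\|_q}{\|k\|_q},$$

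*with norms taken on $[0,T)$. Then $u=k+k*u$, $u$ decays exponentially, and the following hold.*

*(i) For every $T\in(0,\infty]$, $J$ is positive and strictly decreasing on $[1/2,1]$.*

*(ii) For $T=\infty$, we have $J(1)=-\log(1-\gamma)$, $J(1/2)\le2J(1)$, and $J(q)\ge\frac2{1+q}J(1)$ for $q\in(0,1]$.*

*Proof.* For $\tau\in[0,1]$, let $D_\tau=D-\tau\,v\otimes v$ and $u_\tau(t)=\langle v,e^{-tD_\tau}v\rangle$. By Cauchy–Schwarz, $v\otimes v\preceq\gamma D$, so $D_\tau\succeq(1-\gamma)aI$. By the spectral theorem, $u_\tau$ is a positive mixture of decaying exponentials. It therefore satisfies the hypotheses of Lemma 7, and

$$u_\tau(t)\le k(0)e^{-(1-\gamma)at},\qquad\phi_{u_\tau}(t)\le k(0)t. \tag{10}$$

Duhamel's formula reads

$$e^{-tD_\tau}-e^{-tD_{\tau'}}=(\tau-\tau')\int_0^te^{-(t-s)D_{\tau'}}(v\otimes v)\,e^{-sD_\tau}\,\mathrm ds. \tag{11}$$

It gives $u_\tau=k+\tau\,k*u_\tau$ and $\partial_\tau u_\tau=u_\tau*u_\tau$. Integrating the first identity gives $\int_0^\infty u_\tau=\gamma/(1-\tau\gamma)$. By the second, with (10) justifying differentiation under the integral,

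$$J(q)=\int_0^1\langle\phi_{u_\tau}\rangle_{u_\tau,q}\,\mathrm d\tau. \tag{12}$$

For $q\ge1/2$, Lemma 7(i) verifies the hypothesis of Lemma 11. This proves (i).

For $T=\infty$, Lemma 7 shows that the integrand in (12) is at least $\frac2{1+q}\cdot\frac{\gamma}{1-\tau\gamma}$, and at most $\frac{2\gamma}{1-\tau\gamma}$ when $q=1/2$. For $q=1$ it equals $\frac\gamma{1-\tau\gamma}$. Integrating in τ proves (ii). ∎

**Lemma 9.** *Let $H$ be a probability measure with compact support in $(0,\infty)$. Put $w(t)=\int\lambda e^{-t\lambda}H(\mathrm d\lambda)$ and $\kappa_H(q)=\langle\phi_w\rangle_{w,q}$.*

*(i) Let $\mu_\gamma$ be probability measures on a fixed compact subset of $(0,\infty)$, converging weakly to $H$ as γ → 0. Define $k$ and $u$ by (7) with $\mu=\mu_\gamma$. Then $\gamma^{-1}\log(\|u\|_q/\|k\|_q)\to\kappa_H(q)$.*

*(ii) For any $0<q_1<q_2<1/2$, there is a two-point law $H$ with $\kappa_H(q_1)<\kappa_H(q_2)$.*

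*Proof.* (i) Apply Lemma 8 with $D$ equal to multiplication by λ on $L^2(\mu_\gamma)$, and $v(\lambda)=\sqrt{\gamma\lambda}$. We have $k(0)=O(\gamma)$ and $0\le u_\tau-k\le\gamma k(0)$. Hence $u_\tau(t)/\gamma\to w(t)$ for each $t$, uniformly in τ. The claim follows from (12) by dominated convergence, using (10).

(ii) Fix $q_0\in(q_1,q_2)$. Let ε → 0, $\delta=\varepsilon^{1/q_0-1}$, and let $H$ have mass $1-\delta$ at 1 and mass δ at ε. Then $w=w_1+w_2$, where $w_1=(1-\delta)e^{-t}$ and $w_2=\delta\varepsilon e^{-\varepsilon t}$. The integral

$$I_q:=\int_0^\infty w_2^q=\varepsilon^{q/q_0-1}/q$$

tends to infinity for $q=q_1$ and to zero for $q=q_2$.

Take $q=q_2$. Pointwise, $w\to e^{-t}$ and $\phi_w\to t$, so Fatou's lemma gives $\liminf\int\phi_ww^q\ge1/q^2$. Also $\int w^q\le1/q+I_q$. Thus $\liminf\kappa_H(q_2)\ge1/q_2>2$.

Take $q=q_1$. Direct convolution gives

$$w*w\le t\,w_1+\Big(\delta\varepsilon t+\frac2{1-\varepsilon}\Big)w_2.$$

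Since $w^{q-1}\le w_j^{q-1}$ for $j=1,2$, it follows that

$$\int_0^\infty\phi_ww^q\le\frac1{q^2}+\Big(\frac\delta q+\frac2{1-\varepsilon}\Big)I_q.$$

As $\int w^q\ge I_q\to\infty$, we get $\limsup\kappa_H(q_1)\le2$. Any sufficiently small ε works. ∎

## C Proofs for General Covariance

Define

$$k_n(t)=\tfrac1n\operatorname{tr}(Ae^{-tA}),\qquad u_n(t)=\tfrac1n\operatorname{tr}(Ce^{-tA}).$$

The next lemma is a time-domain form of a resolvent identity of Ledoit and Péché [10, Lemma 2.2], who assume twelve moments. Related cross-validation identities for gradient dynamics appear in [9,11]. We include a proof under our assumptions.

**Lemma 10.** *In the proportional regime, $k_n(t)\to k(t)$ and $u_n(t)\to u(t)$ in $L^1(\mathbb P)$ for each $t>0$.*

*Proof.* The first claim holds because $\lambda e^{-t\lambda}$ is bounded and continuous on $[0,\infty)$. We may assume $d\le n$, so that $\mathbb Ek_n\le c_+$ and $0\le u_n\le c_+$. Below, $K$ denotes constants independent of $n$ and $t$.

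Put $v_i=x_i/\sqrt n$, $k^{(i)}(t)=v_i^\top e^{-tA}v_i$ and $u^{(i)}(t)=v_i^\top e^{-tA_{-i}}v_i$. Duhamel's formula (11), which needs no invertibility, gives

$$u^{(i)}=k^{(i)}+k^{(i)}*u^{(i)},\qquad\Big|\tfrac1n\operatorname{tr}(Ce^{-tA_{-i}})-u_n(t)\Big|\le\frac{c_+t\|v_i\|^2}n.$$

Given $A_{-i}$, the variable $u^{(i)}(t)$ has mean $\frac1n\operatorname{tr}(Ce^{-tA_{-i}})$. Its variance is at most $K/n$, because $\operatorname{Var}(z_i^\top Mz_i)\le K\|M\|_F^2$ for deterministic $M$. Hence

$$\mathbb E|u^{(i)}(t)-u_n(t)|^2\le K(1+t)^2/n.$$

We also have $0\le k^{(i)}\le\|v_i\|^2$, $\mathbb E\|v_i\|^4\le K$ and $\frac1n\sum_ik^{(i)}=k_n$. Averaging the equations for $u^{(i)}$ and using Cauchy–Schwarz gives

$$\mathbb E\big|u_n(t)-k_n(t)-k_n*u_n(t)\big|\le K(1+t)^2/\sqrt n.$$

Subtract (7). The terms $k_n-k$ and $(k_n-k)*u_n$ tend to zero in $L^1(\mathbb P)$ at each $t>0$. By the reverse Fatou lemma, the bounded function $\Delta(t)=\limsup_n\mathbb E|u_n(t)-u(t)|$ satisfies $\Delta\le k*\Delta$. Thus $\sup\Delta\le\gamma\sup\Delta$, and Δ = 0. ∎

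Lemma 8 applies to (7), with $D$ equal to multiplication by λ on $L^2(\mu)$ and $v(\lambda)=\sqrt{\gamma\lambda}$. In particular, $k$ and $u$ are positive and decay exponentially, so $R_\alpha$ is well defined.

**Proof of Theorem 2.** (i) Let $\mathcal E_n$ be the event that the spectrum of $A$ lies in $[a,b]:=[c_-\lambda_-/2,\;2c_+\lambda_+]$. Its probability tends to one, and we work on it. Take $S$ and $g\sim N(0,I_d)$ independent of each other and of $X$, and set

$$\Gamma=\int_0^\infty e^{-tA}\,\mathrm dS_t,\qquad\vartheta=\Gamma^{1/2}g.$$

By (2),

$$\mathbb E\big[e^{\mathsf iz^\top\vartheta}\mid X\big]=\mathbb E\big[e^{-z^\top\Gamma z/2}\mid X\big]=\exp\Big(-2^{1-q}\int_0^\infty\|e^{-sA}z\|^\alpha\,\mathrm ds\Big).$$

So ϑ has the law of a constant multiple of θ, and we may study $R(\vartheta)$.

Given $(X,S)$, the Gaussian quadratic forms $F(\vartheta)/n$ and $\hat F(\vartheta)/n$ have means $\int u_n\,\mathrm dS$ and $\int k_n\,\mathrm dS$. Their variances are at most $2b^2\|\Gamma\|^2/n$, and $\|\Gamma\|\le\int e^{-at}\,\mathrm dS_t<\infty$ almost surely.

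On $\mathcal E_n$ we have $u_n,k_n\le be^{-at}$. Lemma 10 and dominated convergence, applied conditionally on $S$, show that the two means converge in probability to $\int u\,\mathrm dS$ and $\int k\,\mathrm dS>0$. Hence $R(\vartheta)\to R_\alpha$ in probability.

Since $R_\alpha$ is independent of $X$, the conditional laws converge as claimed. On $\mathcal E_n$ we have $c_-/b\le R\le c_+/a$, so $G_X(\alpha)\to\mathbb E\log R_\alpha$ in probability as well. Applying (2) to the numerator and the denominator gives $\mathbb E\log R_\alpha=\log(\|u\|_q/\|k\|_q)$.

(ii) For α = 2, use $\int k=\gamma$ and $\int u=\gamma/(1-\gamma)$. For α < 2, the event $R_\alpha\le r$ is

$$\int(rk-u)_+\,\mathrm dS\ge\int(rk-u)_-\,\mathrm dS.$$

The two sides are independent, because the integrands are nonzero on disjoint sets. The function $rk-u$ is not identically zero, because $u(0)=k(0)$ and $u(t)>k(t)$ for $t>0$. Equality therefore has probability zero, and (2) and (3) give the formula. ∎

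**Proof of Theorem 3.** Since $G(\alpha)=J(\alpha/2)$, parts (i) and (ii) follow from Lemma 8. For (iii), choose $H$ by Lemma 9(ii). By (6), the corresponding laws μ satisfy the hypothesis of Lemma 9(i). Hence $G(\alpha_1)<G(\alpha_2)$ for all sufficiently small γ. ∎

**Proof of Theorem 4.** For $j=0,1$, let $M_j(t)$ be the integral of $\lambda^je^{-t\lambda}$ against the density (5). By (6) and Lemma 10,

$$\gamma c_-M_0(c_+t)\le u(t)\le\gamma c_+M_0(c_-t),\qquad\gamma c_-M_1(c_+t)\le k(t)\le\gamma c_+M_1(c_-t).$$

Hence $e^{G(\alpha)}\asymp\|M_0\|_q/\|M_1\|_q$.

For γ ≥ 1/2, the density (5) is $\lesssim\lambda^{-1/2}$ on its support, which lies in $[\lambda_-,4]$. It is $\gtrsim\lambda^{-1/2}$ on $[2\lambda_-,2]$. The upper bound gives

$$M_j(t)\lesssim(1+t)^{-j-1/2}e^{-\lambda_-t/2}.$$

Integrating the lower bound over $[1/(1+t),\,2/(1+t)]$ gives $M_j(t)\gtrsim(1+t)^{-j-1/2}$ whenever $1+t\le1/(2\lambda_-)$. Consequently, as γ ↑ 1,

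$$\int_0^\infty M_0^q\asymp\lambda_-^{q/2-1},\qquad\int_0^\infty M_1^q\asymp\begin{cases}1,&q>2/3,\\ \log(1/\lambda_-),&q=2/3,\\ \lambda_-^{3q/2-1},&q<2/3.\end{cases}$$

Divide, raise to the power $1/q$, and use $\lambda_-\asymp(1-\gamma)^2$. ∎

## D Proofs for Finite Samples and the Euler Scheme

**Proof of Theorem 5.** (i) Let $v=x_i/\sqrt n$. The condition $A_{-i}\succ0$ is equivalent to $v^\top A^{-1}v<1$. For the SDE, $\|e^{-sA}v\|^2=v^\top e^{-2sA}v$, and likewise for $A_{-i}$. So (4) gives $2\log\rho_i(\alpha)=J(q)$, where $J$ is as in Lemma 8 with $D=A$ and horizon $2T$. Lemma 8(i) proves the claim.

For the Euler scheme, put

$$Q_\tau=I-\eta(A-\tau vv^\top),\qquad w_l=\eta\,v^\top Q_\tau^l\,v.$$

For $\tau\in[0,1]$, the spectrum of $Q_\tau$ stays in a compact subset of $(0,1)$. Thus $(w_l)$ is positive, strictly decreasing, log-convex and geometrically decaying. The product rule gives $\partial_\tau w_l=\sum_{a+b=l-1}w_aw_b$. Hence

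$$\phi_j:=\partial_\tau\log w_{2j}=\frac2{w_{2j}}\sum_{a<j}w_aw_{2j-1-a}\ge2\sum_{a<j}w_a,$$

and log-convexity gives $\phi_j=O(j)$, uniformly in τ. By (4),

$$2\log\rho_i(\alpha)=\int_0^1\frac{\sum_{j<N}\phi_jw_{2j}^q}{\sum_{j<N}w_{2j}^q}\,\mathrm d\tau>0.$$

For $q\in[1/2,1]$ and $a<j$, the argument in (9) gives $w_{2j-1-a}\,w_{2j}^{q-1}\le w_{2(j-1-a)}^q$. Therefore, for every $l\ge1$,

$$\frac{\sum_{j<l}\phi_jw_{2j}^q}{\sum_{j<l}w_{2j}^q}\le2\sum_{a<l-1}w_a<\phi_l.$$

Lemma 11, with weight $j\mapsto w_{2j}$, proves strict monotonicity.

(ii) Take ε, δ and $H$ from the proof of Lemma 9(ii), and set

$$A=\operatorname{diag}(1,\varepsilon),\qquad v=\big(\sqrt{\gamma(1-\delta)},\ \sqrt{\gamma\delta\varepsilon}\big)^\top.$$

Then $v^\top A^{-1}v=\gamma$. For γ < 1, the matrix $A-vv^\top$ is positive definite, so two further points complete $x_1=\sqrt3\,v$ to a dataset with $n=3$ and sample covariance $A$. Moreover, $v^\top e^{-tA}v$ is the kernel (7) with $\mu=H$. Lemma 9 gives $\rho_1(\alpha_1)<\rho_1(\alpha_2)$ for small γ. ∎

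## E A Useful Result

**Lemma 11.** *Let $m$ be one of the time measures in (4). Let $w>0$ be strictly decreasing, and let $w^q$ and $\phi w^q$ be integrable. In continuous time, assume that $w$ and φ are continuous. Suppose that, at every time $t>0$,*

$$\phi(t)>\frac{\int_{[0,t)}\phi\,w^q\,\mathrm dm}{\int_{[0,t)}w^q\,\mathrm dm}.$$

*Then $\langle\phi\rangle_{w,q'}<\langle\phi\rangle_{w,q}$ for all $q'>q$. The displayed hypothesis holds in particular if φ is strictly increasing.*

*Proof.* The running average is strictly increasing, as one sees by differentiating it or by adding one term at a time. So, with $c=\langle\phi\rangle_{w,q}$, we have $\int_E(\phi-c)w^q\,\mathrm dm\le0$ for every initial segment $E$. The inequality is strict when $E$ and its complement both have positive measure.

The sets $E_y=\{w^{q'-q}>y\}$ are initial segments, and they are of this strict kind for an interval of values of $y$. By Fubini's theorem,

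$$\int(\phi-c)\,w^{q'}\,\mathrm dm=\int_0^\infty\int_{E_y}(\phi-c)\,w^q\,\mathrm dm\,\mathrm dy<0.\qquad∎$$
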